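# The choice of the exponent in self-normalized sup-norms of kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giné, Koltchinskii and Sakhanenko obtained distribution free confidence bands for a density from the kernel estimator $f_n$, the weight $f_n^{-\beta}$ and a centering constant computed from the sample. Their limit law is the same for all $0<\beta<1/2$. We show that the exponents are nevertheless not equivalent. For nonnegative, compactly supported kernels, under regularity, bias and truncation conditions, we find the limit behavior of their statistic for all bandwidths with $h_n\le n^{-\varepsilon_0}$ and $nh_n/\log n\to\infty$. If $K$ is also log-concave, the band keeps its asymptotic level throughout this range for exactly one exponent,
$$\beta_K=\frac{\int K^3}{6\left(\int K^2\right)^2}.$$
For any other exponent its coverage tends to zero when $nh_n=o(\log^3n)$. Estimating the centering is essential: with the true centering, no exponent keeps the level throughout the range.

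## 1. Introduction

Let $X_1,X_2,\dots$ be independent real random variables with density $f$, and let
$$f_n(t)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{t-X_i}{h_n}\Big).$$
Fix $\beta\in(0,1/2)$ and put $\gamma=1/2-\beta$. Giné, Koltchinskii and Sakhanenko [9] studied the statistic
$$Z_n=\hat A_n\Bigg(\frac{\sqrt{nh_n}}{\|K\|_2\|f_n\|_\infty^{\gamma}}\sup_{t\in\hat D_{a_n}}\frac{|f_n(t)-f(t)|}{f_n^\beta(t)}-\hat A_n\Bigg),\tag{1.1}$$
where $\hat D_{a_n}=\{f_n\ge a_n^{-1}\}$ and $\hat A_n$ is a function of the sample, defined in (1.2) below. The event $\{Z_n\le x\}$ says that $f$ lies, over $\hat D_{a_n}$, in a band that can be computed from the data. They proved that its probability tends to $\exp\{-e^{-x}\}$ whatever the value of $\beta$. This note asks whether some exponent is better than the others.

We answer by letting $nh_n$ decrease towards $\log n$, the threshold for uniform consistency. Two effects then appear. First, the skewness of $f_n$ favors upward deviations, while division by $f_n^\beta$ favors downward ones. These balance at $\beta=\beta_K$. Second, for a log-concave kernel the remaining error would still ruin the coverage, but the estimated centering has an upward bias of the same order, which outweighs it. The band with exponent $\beta_K$ is then exact when $nh_n\gg\log^2n$ and conservative below that. For general kernels the double exponential law holds if and only if $nh_n\gg(\log n)^{k/(k-2)}$, where $k\ge3$ is an integer determined by $K$ and $\beta$. Every such integer occurs.

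The limit theory of maximal deviations in [3], [14], [10], [11], and the bootstrap bands of [5], rest on Gaussian approximation, which does not see these effects. Imai [12] has recently documented the undercoverage of studentized density bands and proposed Student-type critical values. Removing skewness by a power is an old idea: for the uniform kernel $\beta_K=1/6$, and $(y-1)/y^{1/6}$ agrees to second order at $y=1$ with Anscombe's transformation $\frac32(y^{2/3}-1)$ for Poisson counts [2]. A hierarchy of logarithmic conditions, tied to the Cramér series, appears in the work of Anderson, Coles and Hüsler [1] on maxima of independent Poisson variables. Chan [4] treats large deviations of Poisson moving sums. Our main tool, Theorem 2, is a moderate deviation result of this kind. Its proof combines the change of measure of Siegmund and Yakir [15] with the KMT approximation, applied under the tilted law. We are not aware of earlier work on the bias of $\hat A_n$ or its effect on coverage.

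Here are the hypotheses. We write $h=h_n$, $L=|\log h_n|$, $M=\|f\|_\infty$ and $\kappa_j=\int K^j$.

**(K$_\alpha$)** $K$ is a right continuous probability density of finite total variation $V$, supported by $[-1/2,1/2]$. For some $C>0$ and $\alpha\in[1,2]$,
$$r(t):=\kappa_2^{-1}\int K(z)K(z+t)\,dz=1-C|t|^\alpha+o(|t|^\alpha)\quad\text{as }t\to0.$$
(Bounded variation rules out $\alpha<1$.)

**(D)** $\sup_{|t-s|\le\delta}|f(t)-f(s)|=o(1/|\log\delta|)$ as $\delta\to0$.

**(H)** $h_n\le n^{-\varepsilon_0}$ for some $\varepsilon_0>0$ and all large $n$, and $nh_n/\log n\to\infty$. Moreover, $a_n\to\infty$ and $a_n=O(nh_n/\log n)$.

**(B)** With $g_n=f\vee a_n^{-1}$, uniformly on $\mathbb R$,
$$|\mathbb Ef_n-f|=o\big(\min\{g_n,\ g_n^\beta(nhL)^{-1/2}\}\big).$$

Note that $L\asymp\log n$. Condition (B) holds automatically if $f$ is Hölder continuous and $nh_n=n^{o(1)}$, which covers all the thresholds found below.

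Let $H_\alpha$ be Pickands' constant, so that $H_1=1$ and $H_2=\pi^{-1/2}$. Set
$$\Psi_\alpha(u)=c_\alpha u^pe^{-u^2/2},\qquad p=2/\alpha-1,\qquad c_\alpha=\sqrt{2/\pi}\,C^{1/\alpha}H_\alpha .$$
This function decreases on $[1,\infty)$, and we put $\Psi_\alpha(\infty)=0$. The constant $\hat A_n$ is the largest solution of
$$\int_{\hat D_{a_n}}\Psi_\alpha\big(\hat A_n\|f_n\|_\infty^\gamma f_n^{-\gamma}(t)\big)\,dt=h_n,\tag{1.2}$$
and equals $1$ if there is none. For comparison, let $A_n$ be defined by (1.2) with $f$ in place of $f_n$, also in the domain of integration. Let $Z_n^0$ be (1.1) with $A_n$ and $M$ in place of $\hat A_n$ and $\|f_n\|_\infty$.

We close the introduction with the result being extended. Its hypotheses imply ours, and it is not used in the proofs.

**Theorem 0** ([9, Theorem 1]). *Assume (K$_\alpha$) and the regularity, integrability and bias conditions of [9]. Let $h_n$ be regularly varying with index in $(-1,0)$, with $h_n\searrow0$ and $nh_n\nearrow\infty$. Let $a_n\to\infty$ with $a_n=O((nh_n)^\theta)$ for some $\theta<1$. Then $\Pr\{Z_n\le x\}\to\exp\{-e^{-x}\}$ for all $x$ and all $\beta\in(0,1/2)$.*

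## 2. The limit theorem

A few more definitions are needed. Let
$$\psi(\theta)=\int(e^{\theta K(z)}-1)\,dz,\qquad I(y)=\sup_\theta\{\theta y-\psi(\theta)\}.$$
The derivative $\psi'$ maps $\mathbb R$ onto $(0,\infty)$ and $\psi''>0$. So $I$ is analytic and strictly convex on $(0,\infty)$, with $I(1)=I'(1)=0$ and $I''(1)=1/\kappa_2$. The map $y\mapsto(y-1)/y^\beta$ has positive derivative and sends $(0,\infty)$ onto $\mathbb R$. Denote its inverse by $y(b)$, and define
$$J(b)=\min_{y>0}\Big\{I(y)+\frac{b^2y^{-2\gamma}}{2\kappa_2}\Big\},\tag{2.1}$$
$$\Delta(b)=J(b)-I(y(b)),\qquad\Delta^0(b)=\frac{b^2}{2\kappa_2}-I(y(b)).$$
By the implicit function theorem, $J$ is an analytic function of $b^2$ near $0$, and $J(b)=b^2/(2\kappa_2)+O(b^4)$. Hence $\Delta$ and $\Delta^0$ are analytic near $0$ and are $O(b^3)$.

Neither function vanishes identically near $0$. Otherwise the analytic function $I(y(b))$ would be even near $0$, and so on all of $\mathbb R$. But it tends to infinity as $b\to+\infty$, whereas $I(y)\le\sup(-\psi)\le1$ for $y\le1$. There are therefore an integer $k\ge3$ and a number $d\ne0$ such that
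$$\Delta(b)=d\,b^k+O(b^{k+1}).\tag{2.2}$$
We set
$$\lambda_n=nhM\Big(\frac{2\kappa_2L}{nhM}\Big)^{k/2}.$$

**Theorem 1.** *Assume (K$_\alpha$), (D), (H) and (B), and let $\beta\in(0,1/2)$. The following hold along the full sequence or along any subsequence.*

*(a) If $\lambda_n\to\lambda<\infty$, then for all $x\in\mathbb R$,*
$$\Pr\{Z_n\le x\}\to\begin{cases}\exp\{-e^{-x}\cosh(d\lambda)\},&k\text{ odd},\\ \exp\{-e^{-x+d\lambda}\},&k\text{ even}.\end{cases}$$

*(b) If $\lambda_n\to\infty$, then $Z_n/\lambda_n$ converges in probability to $|d|$ if $k$ is odd, and to $d$ if $k$ is even.*

*In particular, $\Pr\{Z_n\le x\}\to\exp\{-e^{-x}\}$ if and only if*
$$\frac{nh_n}{(\log n)^{k/(k-2)}}\to\infty.$$
*The same statements hold for $Z_n^0$, with $k$ and $d$ defined from $\Delta^0$.*

The proof uses two lemmas and a theorem on Poisson shot noise. The letter $c$ denotes positive constants that may change from one occurrence to the next. Put $\sigma_n=\sqrt{L/(nh)}$ and
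$$W_n=\frac{\sqrt{nh}}{\|K\|_2M^\gamma}\sup_{\hat D_{a_n}}\frac{|f_n-f|}{f_n^\beta},\qquad
\hat\Lambda(A)=\frac1h\int_{\hat D_{a_n}}\Psi_\alpha\big(A(M/f_n)^\gamma\big)\,dt.$$
Let $N_n$ be a Poisson variable of mean $n$, independent of the sample, and let
$$\tilde f_n(t)=\frac1{nh}\sum_{i\le N_n}K\Big(\frac{t-X_i}h\Big).$$
Given $\eta>0$, define $\tilde W_n$ and $\tilde\Lambda$ like $W_n$ and $\hat\Lambda$, with $\tilde f_n$ in place of $f_n$ and $D=\{f\ge\eta\}$ in place of $\hat D_{a_n}$.

**Lemma 1.** *Under the assumptions of Theorem 1, $\|f_n-f\|_\infty\to0$ in probability. If $\eta\in(0,M/4)$ is small enough, then*
$$W_n\vee\sqrt L=\tilde W_n\vee\sqrt L+o_P(L^{-1/2}),$$
*and, for any nonrandom $A\sim\sqrt{2L}$,*
$$\hat\Lambda(A)=(1+o_P(1))\tilde\Lambda(A)+o_P(1).$$

**Proof.** Let $V_K(x)$ be the variation of $K$ on $(-\infty,x]$. The function $t\mapsto\mathbb EV_K((t-X_1)/h)$ is continuous and nondecreasing. Split $\mathbb R$ into $O(n)$ intervals on each of which it increases by at most $1/n$. On each interval take the supremum and the infimum in $t$ of $K((t-\cdot)/h)$. This gives $O(n)$ brackets, with values in $[0,\|K\|_\infty]$, whose ends differ in mean by at most $1/n$. By Bernstein's inequality and a union bound, with probability tending to one,
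$$|f_n-\mathbb Ef_n|\le c\big(\sigma_n\sqrt{\mathbb Ef_n}+\sigma_n^2\big)\quad\text{on }\mathbb R.$$
We work on this event. Since $\sigma_n^2\le c/a_n\le cg_n$, condition (B) gives
$$|f_n-f|\le c\sigma_n\sqrt{g_n}+o\big(\min\{g_n,\sigma_ng_n^\beta\}\big).\tag{2.3}$$
Thus $\|f_n-f\|_\infty=O(\sigma_n)$, and $D\subset\hat D_{a_n}$ for large $n$.

We claim that $g_n\le cf_n$ on $\hat D_{a_n}$. This is clear where $g_n=a_n^{-1}$. Elsewhere (2.3) gives $f\le f_n+f/2+c\sigma_n^2$, and $\sigma_n^2\le c/a_n\le cf_n$, which proves the claim.

Consequently, on $\hat D_{a_n}\setminus D$,
$$|f_n-f|/f_n^\beta\le c\sigma_n\eta^\gamma+o(\sigma_n),$$
with $c$ independent of $\eta$. For small $\eta$, the supremum over this set contributes at most $\sqrt L$ to $W_n$. On the same set $f_n\le2\eta$, so the integrand of $\hat\Lambda(A)$ is at most $n^{-3}$ if $\eta$ is small. The set has measure at most $a_n\le n$, and $h^{-1}\le n$. Its contribution to $\hat\Lambda(A)$ therefore tends to zero.

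It remains to Poissonize. With probability tending to one, $|N_n-n|\le n_1:=\lceil n^{1/2}h^{-1/4}\rceil$. Fix $\varepsilon>0$ and let $j=\lceil\varepsilon/\sigma_n\rceil$, which tends to infinity. The probability that some interval of length $h$ contains more than $j$ of the points $X_i$, $n-n_1<i\le n+n_1$, is at most
$$2n_1(2en_1Mh/j)^j\le2n\,h^{j/5}\to0.$$
Hence $\|f_n-\tilde f_n\|_\infty=o_P((nhL)^{-1/2})$. On $D$ both estimators lie in $[\eta/2,2M]$ with probability tending to one. Replacing one by the other changes the normalized supremum by $o_P(L^{-1/2})$, and the logarithm of the integrand by $o_P(\sigma_n)$. □

In the next two results $T>0$ is fixed, $N$ is a Poisson process on $[-1,T+1]$ with intensity $\mu(z)$, and
$$K_t(z)=K(t-z),\qquad S(t)=\int K_t\,dN.$$
Limits are taken along arbitrary sequences of the parameters, so the conclusions are uniform whenever the hypotheses are.

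**Theorem 2.** *Assume (K$_\alpha$). Let $m\to\infty$ and $y\to1$ in such a way that $u:=\sqrt{2mI(y)}\to\infty$, and let $\mu=m(1+o(u^{-2}))$ uniformly. Then*
$$\Pr\Big\{\sup_{0\le t\le T}\frac{S(t)-\mathbb ES(t)}{m(y-1)}>1\Big\}=\frac T2\,\Psi_\alpha(u)\exp\big\{o(1)+O(|y-1|\log m)\big\}.$$

Here $y$ may lie on either side of $1$.

**Proof.** Let $\theta=I'(y)$. Then $\psi'(\theta)=y$, $\theta\sim(y-1)/\kappa_2$ and $u^2\sim m\kappa_2\theta^2=o(m)$. The event in question is $\{\sup\ell>0\}$, where
$$\ell(t)=\theta\big(S(t)-\mathbb ES(t)\big)-\theta m(y-1).$$
The exponential formula for Poisson processes gives, uniformly in $s\in[0,T]$,
$$\mathbb Ee^{\ell(s)}=e^{-u^2/2+o(1)}.\tag{2.4}$$
We shall also use the identity
$$S(t)=\int N([-1,t-x])\,dK(x).\tag{2.5}$$

*Step 1: change of measure.* Let $\delta=m^{-4}$, and let $\Omega$ be the event that no interval of length $\delta$ contains three points of $N$. Under any Poisson law with intensity at most $2m$, the probability of $\Omega^c$ is at most $cm^3\delta^2=cm^{-5}$.

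Let $\mathcal I\subset[0,T]$ be an interval of length at most $\delta$ with left end $s$, and put $g=\sup_{t\in\mathcal I}\theta K_t$. Then $\int|g-\theta K_s|\le|\theta|V\delta$. Tilting by $\exp\int g\,dN$ produces the intensity $\mu e^g\le2m$. So, by (2.4),
$$\mathbb E\big[\sup_{\mathcal I}e^\ell;\Omega^c\big]\le ce^{-u^2/2}m^{-5}.$$
Summing over $O(m^4)$ such intervals, we get
$$\Pr\{\sup\ell>0,\ \Omega^c\}=o(\Psi_\alpha(u)).\tag{2.6}$$

For a function $g$ on $[0,T]$, put $F_a(g)=1\{\sup g>a\}\big/\int_0^Te^g$. Let $\mathbb E_s$ refer to the Poisson law with intensity $\nu=\mu e^{\theta K_s}$, whose density is $e^{\ell(s)}/\mathbb Ee^{\ell(s)}$. Multiplying and dividing by $\int_0^Te^\ell$ gives
$$\Pr\{\sup\ell>0,\ \Omega\}=e^{-u^2/2+o(1)}\int_0^T\mathbb E_s[F_0(\ell);\Omega]\,ds.\tag{2.7}$$
On $\Omega$, (2.5) shows that $\ell$ varies by at most $1$ over intervals of length $\delta$. Hence $F_0(\ell)\le em^4$ on $\Omega$.

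*Step 2: approximation under the tilted law.* By the KMT theorem (see [7, Section 7.5]), a unit Poisson process $\Pi$ and a Brownian motion $B$ can be coupled so that
$$\Pr\Big\{\sup_{z\le z_0}|\Pi(z)-z-B(z)|>c_1\log z_0+x\Big\}\le c_2e^{-c_3x},\qquad z_0\ge2,\ x>0.$$
Apply this with the time change $z\mapsto\int_{-1}^z\nu$ and use (2.5). We obtain a continuous Gaussian process $G$, with the mean and covariance that $\ell$ has under $\mathbb E_s$, such that
$$\|\ell-G\|_\infty\le\epsilon:=c|\theta|\log m\tag{2.8}$$
outside an event of probability $m^{-5}$. Note that $\epsilon=o(u)$.

To compute the moments of $G$, let $\phi(0)=0$ and $\phi'=1+O(\theta)$ on $[0,\|K\|_\infty]$, and let $\Phi(x)=\int_0^x\phi$. Since $\int\Phi(K_t)=\int\Phi(K_s)$, Taylor's formula gives
$$\begin{aligned}\int\phi(K_s)(K_s-K_t)&=\int\big[\Phi(K_t)-\Phi(K_s)-\phi(K_s)(K_t-K_s)\big]\\&=\kappa_2(1-r(t-s))(1+O(\theta)).\end{aligned}$$
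The mean of $G(t)$ is $\theta\int K_t(e^{\theta K_s}-1)\mu-\theta m\int K_s(e^{\theta K_s}-1)$, and the covariance is $\theta^2\int K_tK_{t'}\nu$. Take $\phi(x)=(e^{\theta x}-1)/\theta$ and $\phi(x)=xe^{\theta x}$ in turn. Replacing $\mu$ by $m$ costs $o(1)$ in these integrals. With $R(t)=u^2(1-r(t))$ we find, uniformly,
$$\begin{aligned}\mathbb EG(t)&=-(1+o(1))R(t-s)+o(1),\\
\operatorname{Cov}(G(s),G(s)-G(t))&=(1+o(1))R(t-s)+o(1),\\
\operatorname{Var}(G(t)-G(t'))&=(2+o(1))R(t-t'),\qquad\operatorname{Var}G(s)\sim u^2.\end{aligned}\tag{2.9}$$

*Step 3: the Gaussian functional.* Let $q=(Cu^2)^{-1/\alpha}$. We claim that, if $a=o(u)$, then
$$uq\,e^a\,\mathbb EF_a(G)\to H_\alpha/\sqrt{2\pi}\tag{2.10}$$
for each $s\in(0,T)$, and that the left side is bounded uniformly in $s$.

For $s+q\tau\in[0,T]$, put
$$U(\tau)=G(s+q\tau)-G(s),\qquad U^*=\sup U,\qquad Q=e^{U^*}\Big/\int e^U.$$
Let $\Pr^*$ denote either the unconditional law or the conditional law given $G(s)=\xi$, where $|\xi|\le u^{3/2}$. By (2.9), under $\Pr^*$ the process $U$ is Gaussian with mean $-(1+o(1))R(q\tau)+o(1)$, and its increments have variance at most $c|\tau-\tau'|^\alpha$. On compact sets, conditioning changes its covariance by $O(u^{-2})$.

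We have $R(q\tau)\to|\tau|^\alpha$. Also $R(q\tau)\asymp|\tau|^\alpha$ for $|q\tau|\le T$, because $r$ is continuous and $r(t)<1$ for $t\ne0$. So, for fixed $s\in(0,T)$, the process $U$ converges weakly on compact sets to
$$\mathcal Z(\tau)=\sqrt2B_{\alpha/2}(\tau)-|\tau|^\alpha,$$
where $B_{\alpha/2}$ is standard fractional Brownian motion of index $\alpha/2$.

Split the domain of $U$ into consecutive intervals $\mathcal I_i$ of length between $1$ and $2$, with $0\in\mathcal I_0$. Let $U_i^*$ and $O_i$ be the supremum and the oscillation of $U$ on $\mathcal I_i$. The inequalities of Dudley and Borell give, for some $c_0>0$ and all $x\ge0$,
$$\Pr{}^*\{U_i^*\ge x-c_0|i|^\alpha\}\le ce^{-(x+|i|^\alpha)/c},\tag{2.11}$$
$$\mathbb E^*e^{4O_i}\le c\exp\{o(1)|i|^\alpha+c|i|^{\alpha/2}\}.$$
For the second bound, note that $\sqrt{R(t)}$ is a multiple of $\|K_t-K_0\|_2$ and so is subadditive. Hence $R(q\,\cdot)$ oscillates by at most $c(1+|i|^{\alpha/2})$ on $\mathcal I_i$.

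Since $U^*\ge0$, we have $Q\le\max_ie^{O_i}1\{U_i^*\ge0\}$. Summing over $i$ and using the Cauchy–Schwarz inequality,
$$\mathbb E^*Q^2\le c,\qquad\Pr{}^*\{U^*>x\}\le ce^{-x/c}.\tag{2.12}$$
By (2.11), the intervals with large $|i|$ contribute negligibly to $U^*$ and to $\int e^U$. Thus $(U^*,Q)$ converges in law to $(\sup\mathcal Z,Q_\infty)$, where $Q_\infty=\sup e^{\mathcal Z}/\int_{\mathbb R}e^{\mathcal Z}$. Dieker and Yakir [6, Theorem 1] proved that $\mathbb EQ_\infty=H_\alpha$.

If $G(s)=a+v$, then
$$qe^aF_a(G)=Q\,e^{-(v+U^*)}1\{v+U^*>0\}\le Q.\tag{2.13}$$
When $|a+v|\le u^{3/2}$, the conditional expectation of (2.13) is at most $ce^{-|v|/c}$, by (2.12). For almost every $v$ it converges to the corresponding expectation for $\mathcal Z$, whose integral over $v\in\mathbb R$ is $\mathbb EQ_\infty$. The density of $G(s)$ at $a+v$ is at most $c/u$, and is asymptotic to $(u\sqrt{2\pi})^{-1}$ for fixed $v$. The event $|G(s)|>u^{3/2}$ contributes $o(1/u)$, by the unconditional version of (2.12). Dominated convergence proves (2.10).

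*Step 4: conclusion.* When (2.8) holds,
$$e^{-\epsilon}F_\epsilon(G)\le F_0(\ell)\le e^\epsilon F_{-\epsilon}(G).$$
For the upper bound in (2.7), the failure of (2.8) costs at most $em^4m^{-5}=o(1/(uq))$. For the lower bound, (2.12) and (2.13) show that removing this event and $\Omega^c$ changes $qe^\epsilon\mathbb EF_\epsilon(G)$ by at most $cm^{-5/2}=o(1/u)$. By (2.10), the integral in (2.7) therefore lies between
$$(1+o(1))\,e^{\mp2\epsilon}\,\frac{TH_\alpha}{uq\sqrt{2\pi}}.$$
Since $e^{-u^2/2}H_\alpha/(uq\sqrt{2\pi})=\Psi_\alpha(u)/2$, the theorem follows from (2.6) and (2.7). □

The next lemma identifies the bias of the integral that defines $\hat A_n$.

**Lemma 2.** *Let $m\to\infty$, $b\to0$ and $w:=b\sqrt{m/\kappa_2}\to\infty$, and let $\mu=m(1+o(w^{-2}))$ uniformly. Put $Y=S(0)/m$. Then, for each fixed $p'\ge0$,*
$$\mathbb E\big[Y^{-\gamma p'}\exp\{-w^2Y^{-2\gamma}/2\}\big]\sim e^{-mJ(b)},$$
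*the integrand being $0$ when $Y=0$.*

**Proof.** Let $\varphi(y)=b^2y^{-2\gamma}/(2\kappa_2)$, and let $y_*=1+O(b^2)$ be the minimizer in (2.1). Then $\theta_*:=I'(y_*)=-\varphi'(y_*)=O(b^2)$. By convexity,
$$\varphi(y)=\varphi(y_*)-\theta_*(y-y_*)+\mathcal R(y),\qquad\mathcal R\ge0.$$
Also $\log\mathbb Ee^{\theta_*S(0)}=m\psi(\theta_*)+o(1)$, because $m\theta_*=O(w^2)$. Tilting by $e^{\theta_*S(0)}$ shows that the expectation in the lemma equals
$$e^{-mJ(b)+o(1)}\,\mathbb E_*\big[Y^{-\gamma p'}e^{-m\mathcal R(Y)}\big].$$
Under the tilted law, $Y=y_*+o(w^{-2})+O_P(m^{-1/2})$. Hence $m\mathcal R(Y)=O_P(w^{-2}+b^2)$, and the last integrand tends to $1$ in probability. It is also uniformly bounded, since $m\mathcal R(y)\ge w^2y^{-2\gamma}/c$ for $y\le1/2$. □

**Proof of Theorem 1.** Fix $\eta$ as in Lemma 1. For $f(t)\ge\eta/2$ and $A\asymp\sqrt L$, define
$$m(t)=nhf(t),\qquad w_A(t)=A\big(M/f(t)\big)^\gamma,\qquad b_A(t)=w_A(t)\sqrt{\kappa_2/m(t)},$$
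$$\pi_A(t)=c_\alpha w_A^p(t)\,e^{-m(t)J(b_A(t))},\qquad\Lambda(A)=\frac1h\int_D\pi_A(t)\,dt.$$
Uniformly, $b_A\asymp\sigma_n\to0$ and $mJ(b_A)\sim w_A^2/2$. The points $(X_i-t)/h$, $i\le N_n$, form a Poisson process, and $nh\tilde f_n(t+hs)$ is its shot noise $S(s)$. By (D), its intensity on bounded sets is $m(t)(1+o(1/L))$. So Theorem 2 and Lemma 2 apply uniformly in $t$.

*Deterministic estimates.* The set $D$ has finite measure, and $\{f>M-\varepsilon\}$ has positive measure for every $\varepsilon>0$. Hence $\Lambda(a\sqrt{2L})=h^{a^2-1+o(1)}$ for fixed $a>0$. By continuity there is $A^*\sim\sqrt{2L}$ with $\Lambda(A^*)=1$, and, uniformly in $t$,
$$\pi_{A^*}(t)=h^{(M/f(t))^{2\gamma}+o(1)}.\tag{2.14}$$

Note that $\lambda_n=o(L)$. Let $x_n=O(1+\lambda_n)$ and $A=A^*+x_n/A^*$, and put
$$u_\pm(t)=\sqrt{2m(t)I(y(\pm b_A(t)))}.$$
Then $u_\pm\sim w_A$. By (2.2) and the analyticity of $J$, uniformly in $t$,
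$$\log(\pi_A/\pi_{A^*})=-x_n(M/f)^{2\gamma}(1+o(1)),$$
$$\log\big(\Psi_\alpha(u_\pm)/\pi_A\big)=m\Delta(\pm b_A)+o(1)=(\pm1)^kd\lambda_n(M/f)^{k-1-k\beta}+o(1+\lambda_n).$$
Both expressions are $o(L)$. By (2.14), for each $\varepsilon>0$ the set $\{f\le M-\varepsilon\}$ contributes at most a positive power of $h$ to $\Lambda(A^*)$ and to the integrals below. Letting $\varepsilon\to0$, we obtain
$$\Lambda(A^*+x/A^*)\to e^{-x}\quad\text{for fixed }x,\tag{2.15}$$
$$\Lambda_\pm:=\frac1{2h}\int_D\Psi_\alpha(u_\pm)\,dt=\tfrac12\exp\big\{-x_n+(\pm1)^kd\lambda_n+o(1+\lambda_n)\big\}.\tag{2.16}$$

*The centering.* Take $A=A^*+x/A^*$ with $x$ fixed. By Lemma 2, the integrand of $\tilde\Lambda(A)$ has mean $(1+o(1))\pi_A(t)$. By the same lemma with $\sqrt2\,b$ in place of $b$, its second moment is at most $h^{2+o(1)}$. Its values at points more than $h$ apart are independent. Therefore
$$\operatorname{Var}\tilde\Lambda(A)\le h^{-2}\cdot2h|D|\cdot h^{2+o(1)}\to0.$$
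Lemma 1 and (2.15) now give $\hat\Lambda(A^*+x/A^*)\to e^{-x}$ in probability.

With probability tending to one, $\hat\Lambda$ is continuous and strictly decreasing on $[2,\infty)$. The largest root of $\hat\Lambda=1$ is $A'=\hat A_n(\|f_n\|_\infty/M)^\gamma$. Hence $A'=A^*+o_P(1/A^*)$, and
$$Z_n=\frac{\hat A_n^2}{A'}(W_n-A')=(1+o_P(1))A^*(W_n-A^*)+o_P(1).$$
By Lemma 1, it suffices to prove (a) and (b) for $A^*(\tilde W_n-A^*)$.

*The supremum.* Return to $A=A^*+x_n/A^*$. For a set $\mathcal I$, let $E^+(\mathcal I)$ be the event that $\tilde f_n/f>y(b_A)$ somewhere on $\mathcal I$. Let $E^-(\mathcal I)$ be the event that $\tilde f_n/f<y(-b_A)$ somewhere on $\mathcal I$. Then
$$\{\tilde W_n>A\}=E^+(D)\cup E^-(D).$$

Let $\mathcal I=[t_0,t_0+T'h]$, with $T'$ fixed and $f\ge\eta/2$ on $\mathcal I$. Written in terms of $S-\mathbb ES$, the boundary in $E^\pm(\mathcal I)$ is
$$m(t)\big(y(\pm b_A(t))-1\big)-nh(\mathbb Ef_n-f)(t).$$
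By (D) and (B), this equals $m(t_0)(y(\pm b_A(t_0))-1)(1+o(1/L))$ uniformly on $\mathcal I$. Such a perturbation changes $u_\pm^2$ by $o(1)$. We may thus bound the event on both sides by events covered by Theorem 2.

The error $O(\sigma_n\log(nh))$ in that theorem is $o(1+\lambda_n)$. Indeed, it tends to zero if $\sigma_n\le(\log nh)^{-2}$, and otherwise $\lambda_n\asymp nh\sigma_n^k\gg\log(nh)$. Consequently
$$\Pr E^\pm(\mathcal I)=\frac{T'}2\,\Psi_\alpha(u_\pm(t_0))\,e^{o(1+\lambda_n)}\le h^{1+o(1)}.\tag{2.17}$$

Since $K\ge0$, the event $E^+(\mathcal I)$ is increasing in the point configuration and $E^-(\mathcal I)$ is decreasing. The Harris–FKG inequality [13, Theorem 20.4] bounds the probability of their intersection by the product of their probabilities. So the probability of their union is asymptotic to the sum.

Fix an integer $T\ge2$ and consider the blocks $[jTh,(j+1)Th]$ that meet $D$. There are $O(1/h)$ of them. On those not contained in $D$ we have $\eta/2\le f\le M/2$. By (2.14) and (2.17), they contribute at most a positive power of $h$ to the probability and to $\Lambda_\pm$.

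Split each remaining block into an initial interval of length $(T-1)h$ and a final interval of length $h$. Let $\Sigma'$ and $\Sigma''$ be the sums of $\Pr E^++\Pr E^-$ over the initial and the final intervals respectively. The functions $\Psi_\alpha(u_\pm)$ vary by a factor $1+o(1)$ on each block, so
$$\Sigma'=\Big(1-\frac1T\Big)(\Lambda_++\Lambda_-)e^{o(1+\lambda_n)},\qquad\Sigma''=\frac1T(\Lambda_++\Lambda_-)e^{o(1+\lambda_n)}.$$
Events attached to distinct initial intervals are independent. Hence
$$e^{-(1+o(1))\Sigma'}-\Sigma''-o(1)\le\Pr\{\tilde W_n\le A\}\le e^{-(1+o(1))\Sigma'}.$$

For (a), take $x_n=x$, use (2.16), and let $n\to\infty$ and then $T\to\infty$. For (b), take $x_n=x\lambda_n$ and put $d^*=\max\{d,(-1)^kd\}$. By (2.16), $\Lambda_++\Lambda_-$ tends to $\infty$ if $x<d^*$ and to $0$ if $x>d^*$. This proves (b). The criterion for the double exponential law follows by passing to subsequences along which $\lambda_n$ converges in $[0,\infty]$.

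For $Z_n^0$, replace $J(b)$ by $b^2/(2\kappa_2)$ throughout, so that $\pi_A=\Psi_\alpha(w_A)$. As in Lemma 1, the set $\{a_n^{-1}\le f<\eta\}$ is negligible in the equation for $A_n$. Then (2.15) gives $A_n=A^*+o(1/A^*)$ directly, and the rest of the proof is unchanged. □

## 3. The choice of the exponent

Put $\rho_j=\kappa_j/\kappa_2^{j-1}$, so that $\beta_K=\rho_3/6$. These numbers do not change when $K$ is rescaled. The exponent $\beta_K$ equals $1/6$ for the uniform kernel, $5/28$ for the Epanechnikov kernel and $3/16$ for the triangular kernel.

**Theorem 3.** *Assume (K$_\alpha$), (D), (H) and (B), and let $\beta\in(0,1/2)$.*

*(a) If $\beta\ne\beta_K$, then $\Pr\{Z_n\le x\}\to\exp\{-e^{-x}\}$ if and only if $nh_n/\log^3n\to\infty$. If $nh_n=o(\log^3n)$, then $\Pr\{Z_n\le x\}\to0$ for every $x$. The same holds for $Z_n^0$.*

*(b) If $K$ is log-concave, then $1/6\le\beta_K\le2/9$, and for $\beta=\beta_K$,*
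$$\liminf_{n\to\infty}\Pr\{Z_n\le x\}\ge\exp\{-e^{-x}\}\quad\text{for all }x,$$
*with no further condition on the bandwidths. The probability converges to the right side if and only if $nh_n/\log^2n\to\infty$.*

*(c) If $K$ is log-concave, $\beta=\beta_K$ and $nh_n=o(\log^2n)$, then $\Pr\{Z_n^0\le x\}\to0$ for every $x$.*

For Hölder continuous $f$, the choice $nh_n=(\log n)^{3/2}$, $a_n=(\log n)^{1/2}$ satisfies (H) and (B). So, for log-concave $K$, the exponent $\beta_K$ is the only one for which the inequality in (b) always holds, and no exponent has this property for $Z_n^0$.

**Proof.** The function $\kappa_2I$ is the Legendre transform of $\sum_{j\ge1}\rho_j\theta^j/j!$. Series inversion gives
$$\kappa_2I(1+x)=\frac{x^2}2-\frac{\rho_3x^3}6+\frac{3\rho_3^2-\rho_4}{24}x^4+O(x^5),$$
$$y(b)=1+b+\beta b^2+\tfrac12\beta(3\beta-1)b^3+O(b^4).$$
Therefore
$$\kappa_2\Delta^0(b)=(\beta_K-\beta)b^3+\Big(\frac{\beta(1+\rho_3)}2-2\beta^2+\frac{\rho_4-3\rho_3^2}{24}\Big)b^4+O(b^5).$$
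The minimizer in (2.1) is $1+\gamma b^2+O(b^4)$, whence
$$\kappa_2\Delta(b)=\kappa_2\Delta^0(b)-\tfrac12\gamma^2b^4+O(b^6).$$
If $\beta\ne\beta_K$, then $k=3$ for both functions, and (a) follows from Theorem 1.

If $\beta=\beta_K$, then $\gamma=(3-\rho_3)/6$. The coefficients of $b^4$ in $\Delta^0$ and $\Delta$ are then, respectively,
$$d^0=\frac{3\rho_4-7\rho_3^2+6\rho_3}{72\kappa_2},\qquad d=\frac{3\rho_4-4\rho_3^2-(2\rho_3-3)^2}{72\kappa_2}.$$
The Cauchy–Schwarz inequality gives $\rho_3\ge1$ and $\rho_4\ge\rho_3^2$. For log-concave $K$, the function $s\mapsto s\int K^s$ is log-concave on $(0,\infty)$ [8, Theorem 2.9]. Applied at $s=1,2,3$ and at $s=2,3,4$, this gives $\rho_3\le4/3$ and $\rho_4\le9\rho_3^2/8$. Hence $1/6\le\beta_K\le2/9$ and
$$d<0,\qquad d^0\ge\frac{\rho_3(3-2\rho_3)}{36\kappa_2}>0.$$
So $k=4$ in both cases. Theorem 1 gives (c), and it gives (b) on passing to subsequences along which $\lambda_n$ converges in $[0,\infty]$. □

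For example, take $K=1_{[-1/2,1/2)}$ and $\beta=1/6$, so that $d=-1/36$ and $d^0=1/36$. If the hypotheses hold and $nhM/L^2\to\zeta\in(0,\infty)$, then
$$\Pr\{Z_n\le x\}\to\exp\{-e^{-x-1/(9\zeta)}\},\qquad\Pr\{Z_n^0\le x\}\to\exp\{-e^{-x+1/(9\zeta)}\}.$$
Estimating the centering turns undercoverage into overcoverage.

Since $k$ is always finite, no pair $(K,\beta)$ makes the double exponential law exact down to the consistency threshold. The last result shows that one can come arbitrarily close.

**Theorem 4.** *For every integer $k\ge3$ and either sign, there exist $\beta\in(0,1/2)$ and a symmetric unimodal step kernel satisfying (K$_1$) for which (2.2) holds with this $k$ and with $d$ of this sign.*

**Proof.** The coefficient of $x^j$ in $\kappa_2I(1+x)$ is $-\rho_j/j!$ plus a polynomial in $\rho_3,\dots,\rho_{j-1}$. In $\kappa_2J(b)$, the number $\rho_j$ first appears at order $b^{2j}$, because the minimizer is $1+O(b^2)$. So the coefficient of $b^j$ in $\kappa_2\Delta$ is
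$$\rho_j/j!+P_j(\beta,\rho_3,\dots,\rho_{j-1})\tag{3.1}$$
for a universal polynomial $P_j$.

Evaluate these polynomial expressions at $\beta=1/2$ and $\rho_j=\mathbb E\xi^{j-1}$, where $\xi$ is chi-square with one degree of freedom. Then $\sum\rho_j\theta^j/j!=1-\sqrt{1-2\theta}$, whose Legendre transform is $(y-1)^2/(2y)$. This equals $b^2/2$ at $y=y(b)$, and $\gamma=0$. Hence all the expressions (3.1) vanish.

Now take $\beta<1/2$ close to $1/2$. Choose $\rho_3,\dots,\rho_k$ successively so that (3.1) vanishes for $j<k$ and is small, with the prescribed sign, for $j=k$. The vector $(1,\rho_3,\dots,\rho_k)$ can thus be made as close as we wish to $(\mathbb E\xi,\dots,\mathbb E\xi^{k-1})$.

The latter vector is interior to the convex hull of $\{(z,\dots,z^{k-1}):z>0\}$. Otherwise some nonconstant polynomial would be nonnegative on $(0,\infty)$ and have mean zero at $\xi$, which is impossible. So there are finitely many $z_i>0$ and $p_i>0$ with
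$$\sum_ip_iz_i^{j-1}=\rho_j,\qquad1\le j\le k,$$
where $\rho_1=\rho_2=1$. Let $K$ be the symmetric unimodal step function that takes the value $z_i$ on a set of measure $p_i/z_i$. Then $\int K^j=\rho_j$ for $j\le k$. Rescale $K$ to have support in $[-1/2,1/2]$ and take its right continuous version. For small $t$, $\|K_t-K_0\|_2^2$ is $|t|$ times the sum of the squared jumps, so (K$_1$) holds. □

When $nh_n$ grows like a power of $n$, we have $\lambda_n\to0$ for every exponent, which is why Theorem 0 does not distinguish among them. Under the hypotheses above and for log-concave kernels, choosing $\beta_K$ leaves that limit unchanged and protects the level when the bandwidth is small. The case $nh_n\asymp\log n$, in which $f_n$ is not uniformly consistent, is not treated here.
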